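# A SHORT CONVERGENCE PROOF FOR THE SMOOTHING PROJECTED GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing projected gradient (SPG) method of Zhang and Chen minimizes a locally Lipschitz function over a closed convex set. We give a short, self-contained proof of their main theorem: with step sizes bounded above, every accumulation point of the method is a stationary point associated with the smoothing function. The proof passes to the limit in a single projection inequality. The same inequality shows that the inner iterations terminate whenever the smoothed objectives are bounded below on the feasible set, so the uniform continuity of the gradients assumed in the original analysis is not needed. The bound on the step sizes is also used in the original proof, and an example shows that it cannot be dropped.

**Key words.** Smoothing projected gradient method; nonsmooth; nonconvex; constrained optimization; stochastic linear complementarity problem

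**AMS subject classifications.** 65K10, 90C26

## 1. Introduction.

The projected gradient (PG) method goes back to Goldstein [7] and to Levitin and Polyak [10]. Calamai and Moré [1] analyzed it for smooth objectives under a general step size rule of Armijo type. Zhang and Chen [14] carried that rule over to the problem

$$\min\{f(x) : x\in X\}, \tag{1.1}$$

where $X\subseteq R^n$ is nonempty, closed and convex, and $f:R^n\to R$ is locally Lipschitz. Their smoothing projected gradient (SPG) method takes PG steps on a smooth approximation of $f$ until a residual is small, and then reduces the smoothing parameter. Their main result [14, Theorem 2.6] is that every accumulation point is a stationary point associated with the smoothing function. Later work treats a nonsmooth inequality constraint [11], an active set inner solver [15], and a proximal variant for lower regular functions [9].

The proof in [14] has two parts. The inner iterations are shown to terminate by appeal to the proof of [1, Theorem 2.3], assuming that each smoothed objective is bounded below on $X$ and has a uniformly continuous gradient on its level sets. Stationarity is then proved in two cases. The harder case combines the Armijo condition with the convergence of the smoothed function values, in order to move the projection inequality from the new iterate back to the old one.

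In this paper, we simplify both parts. For stationarity, we leave the projection inequality at the new iterate and take its limit. This needs no case analysis and no estimate of function values. For termination, we observe that an inner iteration which never stops traces a path of finite length. It therefore converges, and ordinary continuity of the gradient at its limit gives a contradiction. Of the two assumptions above, only boundedness below remains. As in the proof in [14], the step sizes are bounded above by a constant $\gamma_3$.

The individual devices are known, and our contribution is their arrangement into a short complete proof. The closest argument is Chen's for the unconstrained smoothing gradient method [3], where the stopping test bounds the gradient itself. Taking limits in the optimality condition at the new iterate is standard for proximal gradient methods, as is applying the mean value theorem to a rejected step; see Kanzow and Mehlitz [8] and De Marchi [5]. Our comparison of two step sizes is a weak form of a monotonicity lemma of Gafni and Bertsekas [6], which is also used in [1]. The finite length argument is classical for trust region methods [12], and Zhang and Hong [16] use it for unconstrained line search methods. No result of these papers is assumed below.

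Section 2 states the method and proves the theorem. Section 3 applies it to stochastic linear complementarity problems. Section 4 settles two points that [14] leaves implicit, concerning the definition of a smoothing function and the bound on the step sizes.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $P[\cdot]$ for the projection onto $X$. We use the elementary fact that

$$(v-P[v],\,z-P[v])\le 0\quad\text{for all } v\in R^n,\ z\in X. \tag{1.2}$$

## 2. Smoothing projected gradient method.

The following definitions are those of [14].

**DEFINITION 2.1.** *A function $\tilde f:R^n\times(0,\infty)\to R$ is a smoothing function of $f$ if each $\tilde f(\cdot,\mu)$ is continuously differentiable and, for every $x\in R^n$,*

$$\lim_{z\to x,\ \mu\downarrow0}\tilde f(z,\mu)=f(x), \tag{2.1}$$

*and the set $G_{\tilde f}(x)$ of all limits of sequences $\nabla_x\tilde f(z^\nu,\mu_\nu)$ with $z^\nu\to x$, $\mu_\nu\downarrow0$ is nonempty and bounded.*

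Every such sequence of gradients has a convergent subsequence. This is read off from the definition in [14]. For completeness, we derive it from the literal wording in Proposition 4.1.

**DEFINITION 2.2.** *A point $x^*\in X$ is a stationary point of (1.1) associated with $\tilde f$ if some $V\in G_{\tilde f}(x^*)$ satisfies $(V,x^*-z)\le0$ for all $z\in X$.*

Fix constants $\hat\gamma>0$, $0<\gamma_1\le\gamma_3$, $\gamma_2,\sigma\in(0,1)$ and $0<\sigma_1\le\sigma_2<1$. Given $\mu>0$ and $y\in X$, put

$$h=\tilde f(\cdot,\mu),\qquad g=\nabla h(y),\qquad y(\alpha)=P[y-\alpha g],\qquad r(\alpha)=\frac{y-y(\alpha)}{\alpha}\quad(\alpha>0).$$

We call $\alpha\in(0,\gamma_3]$ *admissible* at $y$ if

$$h(y(\alpha))\le h(y)-\sigma_1\alpha\,(g,r(\alpha)), \tag{2.2}$$

and either $\alpha\ge\gamma_1$, or $\alpha\ge\gamma_2\beta$ for some $\beta>0$ with

$$h(y(\beta))> h(y)-\sigma_2\beta\,(g,r(\beta)). \tag{2.3}$$

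This is the rule (2.2)–(2.4) of [14]. The bound $\alpha\le\gamma_3$ is printed there only in the first alternative, but the proof there uses it in both, and the theorem is false without it (Example 4.1).

**Algorithm 2.1** (SPG method [14]). Take $x^0\in X$ and $\mu_0>0$. For $k=0,1,\dots$, with $\mu=\mu_k$:

1. If $P[x^k-\nabla h(x^k)]=x^k$, put $x^{k+1}=x^k$ and skip step 2.
2. Starting from $y^0=x^k$, compute $y^{j+1}=y^j(\alpha_j)$ with $\alpha_j$ admissible at $y^j$. As soon as $\|y^{j+1}-y^j\|/\alpha_j<\hat\gamma\mu_k$, stop and put $x^{k+1}=y^{j+1}$.
3. Pick $\mu_{k+1}\in(0,\sigma\mu_k]$.

Setting $v=y-\alpha g$ in (1.2) and dividing by $\alpha$ gives the inequality on which the whole proof rests:

$$(g-r(\alpha),\,y(\alpha)-z)\le0\quad\text{for all } z\in X. \tag{2.4}$$

The choice $z=y$ yields

$$\|r(\alpha)\|^2\le(g,r(\alpha)),\quad\text{and hence}\quad\|r(\alpha)\|\le\|g\|. \tag{2.5}$$

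The next two lemmas serve only to show that the algorithm runs.

**LEMMA 2.3.** *If $\beta>0$ satisfies (2.3), there is a point $\xi$ with $\|\xi-y\|\le\beta\|g\|$ such that*

$$(1-\sigma_2)\|r(\alpha)\|\le\Big(1+\frac\beta\alpha\Big)\|\nabla h(\xi)-g\|\quad\text{for all }\alpha>0.$$

*Proof.* Write $r=r(\alpha)$ and $s=r(\beta)$. By the mean value theorem, (2.3) says that $(\nabla h(\xi),s)<\sigma_2(g,s)$ for some $\xi$ between $y$ and $y(\beta)$. By (2.5), we have $\|\xi-y\|\le\beta\|g\|$ and

$$(1-\sigma_2)\|s\|^2\le(1-\sigma_2)(g,s)<(g-\nabla h(\xi),s).$$

Thus $(1-\sigma_2)\|s\|\le\|\nabla h(\xi)-g\|$. Now add (2.4) for $\alpha$ with $z=y(\beta)$ to (2.4) for $\beta$ with $z=y(\alpha)$. This gives $(s-r,\beta s-\alpha r)\le0$, that is,

$$\alpha\|r\|^2+\beta\|s\|^2\le(\alpha+\beta)(r,s).$$

Hence $\|r\|\le(1+\beta/\alpha)\|s\|$. □

**LEMMA 2.4.** *An admissible step size exists at every $y\in X$. If $h=\tilde f(\cdot,\mu_k)$ is bounded below on $X$, then step 2 terminates for every choice of admissible step sizes.*

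*Proof.* A step size that violates (2.2) satisfies (2.3), by (2.5) and $\sigma_1\le\sigma_2$. Hence the first of $\gamma_3,\gamma_2\gamma_3,\gamma_2^2\gamma_3,\dots$ that satisfies (2.2) is admissible. There is one: otherwise Lemma 2.3 with $\alpha=\gamma_3$ and $\beta=\gamma_2^m\gamma_3\to0$ gives $r(\gamma_3)=0$, and then $\gamma_3$ satisfies (2.2).

Suppose that step 2 never stops, so that $\|y^{j+1}-y^j\|\ge\varepsilon\alpha_j$ for all $j$, where $\varepsilon=\hat\gamma\mu_k$. By (2.2) and (2.5),

$$h(y^j)-h(y^{j+1})\ \ge\ \sigma_1\frac{\|y^{j+1}-y^j\|^2}{\alpha_j}\ \ge\ \sigma_1\varepsilon\|y^{j+1}-y^j\|\ \ge\ \sigma_1\varepsilon^2\alpha_j.$$

The left side is summable. So $y^j$ converges to some $y^*$, and $\alpha_j\to0$. For large $j$ we have $\alpha_j<\gamma_1$, so some $\beta_j\le\alpha_j/\gamma_2$ satisfies (2.3) at $y^j$. Lemma 2.3 gives

$$(1-\sigma_2)\varepsilon\le\Big(1+\frac1{\gamma_2}\Big)\|\nabla h(\xi^j)-\nabla h(y^j)\|,\qquad \|\xi^j-y^j\|\le\beta_j\|\nabla h(y^j)\|\to0.$$

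Since both $\xi^j$ and $y^j$ tend to $y^*$, this contradicts the continuity of $\nabla h$. □

**THEOREM 2.5.** *Let $\tilde f$ be a smoothing function of $f$.*

*(i) If $\tilde f(\cdot,\mu)$ is bounded below on $X$ for each $\mu>0$, then Algorithm 2.1 generates an infinite sequence $\{x^k\}$.*

*(ii) Every accumulation point $x^*$ of an infinite sequence generated by Algorithm 2.1 is a stationary point of (1.1) associated with $\tilde f$.*

*Proof.* Part (i) is Lemma 2.4. For (ii), let $u^k$ and $t_k$ be the starting point and the step size of the last projection in iteration $k$; if step 2 is skipped, these are $x^k$ and $1$. Put $g^k=\nabla_x\tilde f(u^k,\mu_k)$ and $r^k=(u^k-x^{k+1})/t_k$. Then (2.4) reads

$$(g^k-r^k,\,x^{k+1}-z)\le0\quad\text{for all }z\in X. \tag{2.6}$$

We have $\|r^k\|<\hat\gamma\mu_k\le\hat\gamma\sigma^k\mu_0$ and $t_k\le\max(1,\gamma_3)$. So $r^k\to0$ and $u^k-x^{k+1}\to0$. Along a subsequence with $x^{k+1}\to x^*\in X$, we therefore have $u^k\to x^*$, and along a further subsequence $g^k\to V\in G_{\tilde f}(x^*)$. In the limit, (2.6) becomes $(V,x^*-z)\le0$ for all $z\in X$. □

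**REMARK 2.1.** Theorem 2.5 contains Lemma 2.3 and Theorem 2.6 of [14], without the uniform continuity required in Assumption 2.1 there. If $G_{\tilde f}(x^*)$ lies in the Clarke generalized gradient of $f$ at $x^*$, then $x^*$ is a Clarke stationary point.

## 3. ERM formulation for SLCP.

The weaker hypothesis also shortens the main application in [14]. The expected residual minimization (ERM) formulation [4] of the stochastic linear complementarity problem (SLCP) is

$$\min_{x\ge0}\ f(x):=E\big[\|\min(x,M(\omega)x+q(\omega))\|^2\big], \tag{3.1}$$

where the minimum inside the norm is componentwise. Let $\rho$ be a probability density on $R$ with $\kappa=\int|s|\rho(s)\,ds<\infty$. Following Chen and Mangasarian [2], set

$$\phi(a,b,\mu)=\int\min(a,b+\mu s)\rho(s)\,ds,\qquad \tilde f(x,\mu)=E\Big[\sum_{i=1}^n\phi\big(x_i,(M(\omega)x+q(\omega))_i,\mu\big)^2\Big].$$

**COROLLARY 3.1.** *If $E[\|M(\omega)\|^2+\|q(\omega)\|^2]<\infty$, then Algorithm 2.1 applied to (3.1) generates an infinite sequence, and each of its accumulation points is a stationary point associated with $\tilde f$.*

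*Proof.* Let $F$ be the distribution function of $\rho$, which is continuous. The partial derivatives of $\phi$ in $a$ and $b$ are $1-F((a-b)/\mu)$ and $F((a-b)/\mu)$, so they are continuous and lie in $[0,1]$. Moreover, $|\phi(a,b,\mu)-\min(a,b)|\le\kappa\mu$.

On bounded sets of $(x,\mu)$, the integrand of $\tilde f$, its gradient in $x$, and the Lipschitz constant of the integrand of $f$ are therefore bounded by a constant times the integrable function $(1+\|M(\omega)\|+\|q(\omega)\|)^2$. Hence $f$ is locally Lipschitz. By dominated convergence, $\tilde f(\cdot,\mu)$ is continuously differentiable, (2.1) holds, and $\nabla_x\tilde f$ is bounded on bounded sets. So $\tilde f$ is a smoothing function. Since $\tilde f\ge0$, Theorem 2.5 applies. □

**REMARK 3.1.** The verification of uniform continuity in [14, Proposition 3.7] passes through $E[(1+\|M(\omega)\|)^4]$, which second moments do not control. That step is no longer needed.

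## 4. Two points about the hypotheses.

### 4.1. Boundedness of the gradients.

Taken literally, Definition 2.1 bounds only the finite limits of gradients. We show that no sequence of gradients can escape to infinity. The proof is independent of the results above. It combines the intermediate value theorem with the usual penalization device for approximating subgradients (compare [13, Corollary 8.47]).

**PROPOSITION 4.1.** *If $\tilde f$ is a smoothing function of the locally Lipschitz function $f$, $z^\nu\to x$ and $\mu_\nu\downarrow0$, then $\{\nabla_x\tilde f(z^\nu,\mu_\nu)\}$ is bounded.*

*Proof.* Write $h_\nu=\tilde f(\cdot,\mu_\nu)$. Suppose, after passing to a subsequence, that $\|\nabla h_\nu(z^\nu)\|\to\infty$. Let $f$ have Lipschitz constant $L$ on a closed ball $B$ centered at $x$. Choose $C$ larger than $L$ and larger than the norm of every element of $G_{\tilde f}(x)$.

Let $v^\nu$ minimize $h_\nu+C\|\cdot-x\|$ over $B$. Comparing with the value at $x$ and using (2.1), we see that every accumulation point $v$ of $\{v^\nu\}$ satisfies

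$$f(v)+C\|v-x\|\le f(x)\le f(v)+L\|v-x\|.$$

Hence $v^\nu\to x$. For large $\nu$, the minimizer $v^\nu$ is interior to $B$, and so $\|\nabla h_\nu(v^\nu)\|\le C<\|\nabla h_\nu(z^\nu)\|$. Some $w^\nu$ between $v^\nu$ and $z^\nu$ then has $\|\nabla h_\nu(w^\nu)\|=C$. Since $w^\nu\to x$, the set $G_{\tilde f}(x)$ contains a vector of norm $C$, a contradiction. □

### 4.2. The upper bound on the step sizes.

Suppose that $\alpha>\gamma_3$ is allowed in the second alternative of the step size rule. Then the conclusion of Theorem 2.5(ii) can fail, even under the full Assumption 2.1 of [14].

**EXAMPLE 4.1.** Let $X=[0,\infty)$, $f(x)=e^{-x}$, $x^0=0$, $\mu_k=\sigma^k\mu_0$, $\gamma_1\le1\le\gamma_3$ and $\sigma_1\le1/2$. Put $\tilde f(\cdot,\mu)=f$ unless $\mu=\mu_k$ with $k$ odd. We define the remaining functions together with the iterates.

Let $k$ be even and $x^k=0$. The step size $1$ is admissible at every $y\ge0$, because $e^{-t}\le1-t/2$ on $[0,1]$. With this choice, step 2 iterates $y\mapsto y+e^{-y}$ and stops at a point $x^{k+1}\ge\max\{1,-\log(\hat\gamma\mu_k)\}$.

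Let $k$ be odd, and put $u=x^k\ge1$ and $\delta=\frac12\min(\hat\gamma\mu_k,1/u)$. Define $h=\tilde f(\cdot,\mu_k)$ by adding to $f$ a smooth function with compact support in $(u-1,u+1)$, chosen so that

$$h(u)=2,\qquad h'(u)=\delta,\qquad h(u-\tfrac12)=3.$$

The test in step 1 fails at $u$. The step size $\alpha=u/\delta$ leads to $0$, and it satisfies (2.2) because $h(0)=1\le2-\sigma_1u\delta$. The step size $\beta=1/(2\delta)\le\alpha$ leads to $u-\frac12$ and satisfies (2.3). Since $r(\alpha)=\delta<\hat\gamma\mu_k$, step 2 stops with $x^{k+1}=0$.

The supports of the added functions move off to infinity. So on each bounded set, $\tilde f(\cdot,\mu)=f$ for all small $\mu$. Thus $\tilde f$ is a smoothing function with $G_{\tilde f}(0)=\{-1\}$. Each $\tilde f(\cdot,\mu)$ is bounded below and has a uniformly continuous derivative on its level sets. Yet $x^k=0$ for every even $k$, and $0$ is not a stationary point associated with $\tilde f$.

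## 5. Final remark.

The two parts of Theorem 2.5 are independent. The line search and the lower bound on $\tilde f$ are used only to terminate the inner iteration. Stationarity uses only that the iteration ends with a projected gradient step of bounded step size and vanishing residual. Part (ii) therefore holds, with the same proof, for any inner solver that ends with such a step.

## REFERENCES

[1] P. H. Calamai and J. J. Moré, *Projected gradient methods for linearly constrained problems*, Math. Program., 39 (1987), pp. 93–116.

[2] C. Chen and O. L. Mangasarian, *A class of smoothing functions for nonlinear and mixed complementarity problems*, Comput. Optim. Appl., 5 (1996), pp. 97–138.

[3] X. Chen, *Smoothing methods for nonsmooth, nonconvex minimization*, Math. Program., 134 (2012), pp. 71–99.

[4] X. Chen and M. Fukushima, *Expected residual minimization method for stochastic linear complementarity problems*, Math. Oper. Res., 30 (2005), pp. 1022–1038.

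[5] A. De Marchi, *Proximal gradient methods beyond monotony*, arXiv:2211.04827, 2022.

[6] E. M. Gafni and D. P. Bertsekas, *Two-metric projection methods for constrained optimization*, SIAM J. Control Optim., 22 (1984), pp. 936–964.

[7] A. A. Goldstein, *Convex programming in Hilbert space*, Bull. Amer. Math. Soc., 70 (1964), pp. 709–710.

[8] C. Kanzow and P. Mehlitz, *Convergence properties of monotone and nonmonotone proximal gradient methods revisited*, arXiv:2112.01798, 2021.

[9] K. Kume and I. Yamada, *Asymptotic analysis of gradient mapping-type stationarity measure for the sum of nonconvex nonsmooth functions and applications to proximal gradient-type algorithms*, arXiv:2609.03950, 2026.

[10] E. S. Levitin and B. T. Polyak, *Constrained minimization methods*, USSR Comput. Math. Math. Phys., 6 (1966), pp. 1–50.

[11] G.-H. Lin, M. Xu and J. J. Ye, *On solving simple bilevel programs with a nonconvex lower level program*, Math. Program., 144 (2014), pp. 277–305.

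[12] J. J. Moré, *Recent developments in algorithms and software for trust region methods*, in Mathematical Programming: The State of the Art, Springer, Berlin, 1983, pp. 258–287.

[13] R. T. Rockafellar and R. J-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[14] C. Zhang and X. Chen, *Smoothing projected gradient method and its application to stochastic linear complementarity problems*, SIAM J. Optim., 20 (2009), pp. 627–649.

[15] C. Zhang and X. Chen, *A smoothing active set method for linearly constrained non-Lipschitz nonconvex optimization*, SIAM J. Optim., 30 (2020), pp. 1–30.

[16] J. Zhang and M. Hong, *First-order algorithms without Lipschitz gradient: A sequential local optimization approach*, arXiv:2010.03194, 2020.
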